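\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\fail}{\texttt{Fail}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Incentivizing Improvement Does Not Require Causal Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
People adapt to the rules that classify them, and a decision-maker would like
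this adaptation to raise the outcome of interest. Since the work of Miller,
Milli, and Hardt, designing such rules has been regarded as being as hard as
causal discovery. We show that for standard cost functions it is not. Suppose
agents can change every feature at a cost that increases with some norm of the
change, and the label is a Lipschitz function of an unknown set of features plus
noise of conditional mean zero. From the observational distribution and the cost
alone, we construct one deterministic classifier that incentivizes improvement
in \emph{every} such causal model in which improvement is possible. When actions
are confined to a proper subspace, a list of two classifiers always suffices and
one may not. The causal knowledge required is therefore zero bits in the first
case and exactly one bit in the second. When rewards are large, we also give a
tight formula for the improvement that can be guaranteed without causal
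knowledge, and we show that knowing the graph reduces the worst-case number of
labels needed by at most a constant factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A published decision rule tells people what to change. Some changes raise the
outcome that the rule was built to predict, and others raise only the
prediction. \citet{miller} made this distinction precise with structural causal
models and posed the \emph{good incentives problem}: given a cost function and
the joint distribution of features and label, return a classifier that raises
the mean label, or report \fail{} if there is none. They proved that an oracle
for this problem can orient the edges of a causal graph, and they concluded that
whoever designs good incentives has to solve a causal inference problem. This
conclusion has become the standard view \citep{podimata}.

Their reduction, however, never examines the classifier that the oracle returns.
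It asks only whether the oracle reports \fail{}, for a cost under which a single
feature can be changed. This leaves open the question that a decision-maker
faces. If improvement is possible, how much must one know about the causal graph
to obtain it?

We make two contributions. The first answers this question for labels with
additive noise and costs based on a norm: no knowledge is needed if agents can
move in every direction, and one bit is needed otherwise. The second determines,
when rewards are large, how much improvement can be guaranteed without causal
knowledge and how many labels this takes.

\subsection{Improvement Without Causal Knowledge}

Observational data leave up to $2^n$ candidates for the set of features that
cause the label. Different candidates can disagree even about the sign of a
feature's effect. They nevertheless have one thing in common. Under each
candidate, the causal part of the label is positively correlated with the label
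itself, so no mixture of their effects can cancel. Informally, a population that
comes to resemble past successes in all respects will resemble them in the
respects that matter.

The difficulty is to induce such a shift with one classifier, a small reward,
and agents who only approximately best-respond. Theorem~\ref{thm:main} does this
for every norm cost, every positive definite quadratic cost, every positive
bound on the reward, and every approximation factor. The classifier is the same
for all causal models consistent with the data, so it carries no information
about which one is true. Theorem~\ref{thm:lottery} extends the conclusion to
arbitrary continuous costs if the classifier may be drawn at random.

When the reward exceeds every cost, a simple rule raises the mean of a
nonnegative label $Y$ by exactly $v/\ex[Y]$, where $v$ is the variance of $Y$
explained by its true parents (Theorem~\ref{thm:fisher}). This holds in every
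Markovian model, additive or not. For bounded labels with additive noise, a
deterministic classifier achieves improvement $v/2$ from $O(1/v)$ labeled
examples in any dimension. That many can be necessary even when the graph is
known (Theorem~\ref{thm:samples}).

\subsection{Where Causal Analysis Is Needed}

These results are consistent with the reduction of \citet{miller}, and they show
where its causal content lies. Obtaining improvement when it is possible does
not require deciding whether it is possible. Some causal knowledge does become
necessary once actions are restricted. For every nonzero proper subspace of
actions, we exhibit two observationally equivalent models in which every
classifier has opposite effects. One bit of advice always resolves such
conflicts, whereas a complete skeleton has $(n+1)!$ acyclic orientations. Two
further examples show that neither assumption on the label noise can simply be
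dropped.

\subsection{Related Work}

\citet{kleinberg}, \citet{haghtalab}, and \citet{efthymiou} design incentives
for a decision-maker who knows which changes are valuable. A second line of work
acquires this knowledge by deploying rules and observing the resulting labels
\citep{shavit,bechavod,harris}. In particular, \citet{yan} recover a general
graph from a sequence of deployments. We use neither knowledge of the graph nor
any post-deployment data. \citet{richens} show that optimal policies for a rich
family of distribution shifts reveal a causal model. Our requirement, a positive
effect on a fixed population, is weaker than theirs.

The closest work in its aim is that of \citet{li}, who search numerically for a
recourse action that is valid under every graph in a Markov equivalence class.
Their target is the decision of a fixed classifier, and they show that a common
action need not exist. Our target is the true label, and we prove that a common
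classifier does exist. \citet{plecko} show that observational and interventional
data need not determine the counterfactual effect of recourse.
Example~\ref{ex:nonadditive} is an instance of that phenomenon.

Several ingredients are borrowed. Lemma~\ref{lem:cov} is an elementary property
of conditional expectation. Its consequence for outcome-weighted populations is
the calculation behind the selection theorems of \citet{fisher} and
\citet{price}, and reward weighting plays a similar role in reinforcement
learning \citep{dayan}. In the context of editing neural representations,
\citet{belrose} observed that the difference of class means is a worst-case
optimal direction for moving an unknown linear predictor. This is a close
relative of Example~\ref{ex:linear}. \citet{tsirtsis} interpret best responses
as optimal transport, and the rewards in Theorem~\ref{thm:samples} are those of
\citet{aurenhammer}. The proof of Lemma~\ref{lem:realize} uses the hard-core
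point process of \citet{matern} and a limit of nonlocal energies of the kind
studied by \citet{bbm}.

\section{Causal background}
\label{sec:background}

We consider acyclic structural causal models \citep{pearl} over features
$X\in\X\subseteq\R^n$ and a real label $Y$ of finite variance. Write $P$ for the
joint distribution that a model entails. The structural equation of the label is
\[
  Y := G(X_S,U),
\]
where $S\subseteq\{1,\dots,n\}$ indexes the parents of $Y$ and $U$ is noise. The
equations of the features are unrestricted, and features may be descendants of
$Y$. A model is \emph{Markovian} if its noise variables are independent. Its
\emph{response function} is $g(x)=\ex[G(x_S,U)]$, the mean label when the
features are set to $x$.

\begin{definition}
A model is \emph{exogenous} if $g(X)=\ex[Y\mid X_S]$ almost surely. It is
\emph{additive} if $G(x_S,u)=g(x)+u$. A \emph{regression model} is a model with
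both properties. Equivalently, $Y:=g(X)+U$, where $g$ depends only on $x_S$ and
$\ex[U\mid X_S]=0$.
\end{definition}

Every Markovian model is exogenous, because $U$ is then independent of $X_S$.
After centering the noise, the additive noise models considered by
\citet{miller} are therefore regression models.

Within the class of regression models, $P$ says nothing about $S$. Given any $P$
and any $S$, draw $(X_S,U)$ with the joint law of $(X_S,\,Y-\ex[Y\mid X_S])$,
set $Y:=\ex[Y\mid X_S]+U$, and generate the other features from their
conditional law given $(X_S,Y)$. This is a regression model that entails $P$.

\section{A Causal Framework for Strategic Adaptation}
\label{sec:framework}

This section recalls the framework of \citet{miller} and states the identity on
which our constructions rest.

\subsection{The Agent Model}

A classifier is a measurable function $f\colon\X\to[0,R]$, where $R>0$ is the
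largest available reward. Actions form a nonzero linear subspace
$\A\subseteq\R^n$. An action $a\in\A$ is \emph{feasible} at $x$ if $x+a\in\X$.
It costs $c(a;x)\ge0$, and $c(0;x)=0$.

\begin{definition}
For $\eps\in(0,1]$, a measurable map $\Delta\colon\X\to\X$ is an
\emph{$\eps$-best response} to $f$ if, for every $x$, the action $\Delta(x)-x$
is feasible and
\[
  f(\Delta(x))-c(\Delta(x)-x;x)\ \ge\ \eps\sup_{a\text{ feasible}}
  \bigl(f(x+a)-c(a;x)\bigr).
\]
\end{definition}

Unless we say otherwise, $\eps$ is arbitrary and the decision-maker need not
know it. A \emph{lottery} is a distribution over classifiers. The classifier is
drawn and published before agents respond.

\subsection{The Causal Model}

An agent who adapts intervenes on her features and keeps her noise. The
\emph{improvement} is
\[
  I(f)=\ex\bigl[G(\Delta(X)_S,U)\bigr]-\ex[Y].
\]
We say that $f$ \emph{incentivizes improvement} if $I(f)>0$ for every
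$\eps$-best response. A model is \emph{improvable} if some classifier
incentivizes improvement in it. In an additive model,
\begin{equation}
  \label{eq:additive}
  I(f)=\ex\bigl[g(\Delta(X))-g(X)\bigr].
\end{equation}
If the label noise is instead drawn afresh after adaptation, then
\eqref{eq:additive} holds in every exogenous model. Under that reading,
additivity can be omitted from our results about regression models, which then
cover binary labels as well.

We evaluate the label at the vector $\Delta(x)$ that the classifier sees.
\citet{miller} intervene only on the coordinates that an agent changes and let
the others follow their structural equations. The two conventions agree for an
agent who changes all of her coordinates or none. If $X$ has a density, almost
every agent who moves to one of finitely many fixed points changes all of her
coordinates. For this reason, when $X$ has a density, every theorem below holds
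under both conventions, except that Theorem~\ref{thm:main}(b) is proved only
under ours. We check Theorem~\ref{thm:main}(c) separately in its proof.

\subsection{Evaluating Incentives Without the Graph}

\begin{lemma}
\label{lem:cov}
If $g(X)=\ex[Y\mid X_S]$ for some $S$, then $\ex[g(X)]=\ex[Y]$ and
$\Cov(g(X),Y)=\Var(g(X))$.
\end{lemma}
\begin{proof}
Conditioning on $X_S$ gives $\ex[Y]=\ex[g(X)]$ and $\ex[g(X)Y]=\ex[g(X)^2]$.
\end{proof}

Thus one linear functional, $g\mapsto\Cov(g(X),Y)$, is determined by $P$ and is
positive on every nonconstant candidate for the response function. We will build
classifiers whose effect \eqref{eq:additive} imitates this functional. The
linear case shows the idea.

\begin{example}
\label{ex:linear}
Let $\X=\A=\R^n$ and $c(a;x)=\frac12a^\top Ca$ with $C\succ0$. For this example,
take $\eps=1$ and allow unbounded scores. Under $f(x)=x^\top C\Cov(X,Y)$, every
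agent chooses $a=\Cov(X,Y)$. In any regression model with $g(x)=\theta^\top x$,
\[
  I(f)=\theta^\top\Cov(X,Y)=\Var(g(X)).
\]
For instance, let $C$ be the identity, and let $P$ be the law of $X_2=U_2$,
$X_1=X_2+U_1$, $Y=-X_1+4X_2+U$, with independent standard normal noise. The
three nonempty parent sets give the response functions $x_1$, $3x_2$, and
$-x_1+4x_2$. The least-squares predictor $-x_1+4x_2$ lowers the label in the
first model. The rule $f(x)=2x_1+3x_2$ raises it in all three, by $2$, $9$, and
$10$.
\end{example}

\section{Incentivizing Improvement Requires at Most One Bit}
\label{sec:main}

We now allow nonlinear response functions, bounded rewards, and approximate best
responses.

\subsection{Good Incentives for All Models at Once}

\begin{assumption}
\label{as:main}
The set $\X$ is open and convex, and $X$ has a bounded density $p$ that is
positive almost everywhere on $\X$. The cost is $c(a;x)=\varphi(\|a\|)$, where
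$\|\cdot\|$ is a norm on $\A$ and $\varphi$ is continuous and strictly
increasing with $\varphi(0)=0$.
\end{assumption}

The set $\X$ may be bounded or unbounded. Let $\M(P)$ be the class of regression
models that entail $P$ and have a Lipschitz response function.

\begin{theorem}
\label{thm:main}
Suppose Assumption~\ref{as:main} holds, and let $R>0$.
\begin{enumerate}
\item[(a)] If $\A=\R^n$, there is a classifier, depending only on $(P,c,R)$,
that incentivizes improvement in every improvable model in $\M(P)$.
\item[(b)] For every $\A$, there are two classifiers, depending only on
$(P,\A,c,R)$, such that in every improvable model in $\M(P)$ at least one of
them incentivizes improvement.
\item[(c)] For every $\A\ne\R^n$ and every such cost, there are two improvable
Markovian linear Gaussian models with the same $P$ such that no classifier
incentivizes improvement in both.
\end{enumerate}
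\end{theorem}

Consider an adviser who knows the true model and wants to help a decision-maker
who knows only $P$. In case (a) the adviser need not say anything. Otherwise one
bit is sufficient, and in the worst case it is necessary.

\subsection{From the Observational Distribution to a Classifier}

Rescale the norm, adjusting $\varphi$, so that its open unit ball
$B\subseteq\A$ lies in the Euclidean unit ball. For Lipschitz functions $u,g$ on
$\X$, define the symmetric positive semidefinite form
\[
  \En(u,g)=\frac12\int_\X\int_B
  \bigl(a^\top\nabla u(x)\bigr)\bigl(a^\top\nabla g(x)\bigr)\,p(x)^2\,da\,dx,
\]
where $da$ is Lebesgue measure on $\A$. The main technical step shows that
whenever $\En(u,\cdot)$ is positive on finitely many functions, a single
classifier raises all of them.

\begin{lemma}
\label{lem:realize}
Suppose Assumption~\ref{as:main} holds. Let $u,g_1,\dots,g_m$ be Lipschitz with
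$\En(u,g_j)>0$ for all $j$, and suppose $n\ge2$ or $m=1$. There is $\gamma>0$
such that for all sufficiently small $\delta>0$ there is a set $Z\subseteq\X$
with the following property. For every $\eps\in(0,1]$, every $\eps$-best
response $\Delta$ to $f(x)=\varphi(\delta)\ind{x\in Z}$ satisfies
\[
  \ex\bigl[g_j(\Delta(X))-g_j(X)\bigr]\ge\gamma\delta^2
  \qquad\text{for } j=1,\dots,m.
\]
If $\A=\R^n$, then $Z$ can be taken to be finite.
\end{lemma}

The proof is in Appendix~\ref{sec:app}. When $\A=\R^n$, the idea is to make $u$
nonnegative and scatter accepted points with density proportional to $up$, so
sparsely that no agent can afford to reach two of them. Each point attracts the
agents within distance $\delta$. On average, the traffic between two nearby
locations is then larger in the direction in which $u$ increases, and the net
effect on $g$ is proportional to $\delta^2\En(u,g)$. The fluctuations are of
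lower order, so one fixed set of points works for all $g_j$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal G$ be the set of Lipschitz functions $g$ on $\X$ such that
$g(X)=\ex[Y\mid X_S]$ almost surely for some $S$. Continuous functions that
agree almost everywhere on an open set are equal, so $|\mathcal G|\le2^n$. The
set $\mathcal G$ depends only on $P$, and it contains the response function of
every model in $\M(P)$.

Suppose $\En(g,g)=0$. Then the derivative of $g$ along each $a\in\A$ vanishes
almost everywhere. Since $g$ is Lipschitz and $\X$ is convex, $g(x+a)=g(x)$ for
every feasible action. By \eqref{eq:additive}, a model with this response
function is not improvable. It therefore suffices to treat the members
$g_1,\dots,g_m$ of $\mathcal G$ with $\En(g_j,g_j)>0$. We may assume $m\ge1$. If
$n=1$, then $m=1$, because only one set $S$ is nonempty. Let $V$ be the span of
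the functions $g_j-\ex[Y]$. In each use of Lemma~\ref{lem:realize}, we take
$\delta$ small enough that $\varphi(\delta)\le R$.

\emph{Part (a).} If $u\in V$ and $\En(u,u)=0$, then $u$ is constant because
$\A=\R^n$, and the constant is zero because $\ex[u(X)]=0$. Hence $\En$ is an
inner product on the finite-dimensional space $V$. There is therefore a $u\in V$
with $\En(u,g)=\Cov(g(X),Y)$ for all $g\in V$. Neither side changes when a
constant is added to $g$. By Lemma~\ref{lem:cov},
\[
  \En(u,g_j)=\Var(g_j(X))>0\qquad\text{for } j=1,\dots,m.
\]
Lemma~\ref{lem:realize} and \eqref{eq:additive} give the required classifier.

\emph{Part (b).} Each $\En(\cdot,g_j)$ is a nonzero linear functional on $V$.
Choose $u\in V$ outside the union of their kernels. Apply
Lemma~\ref{lem:realize} to $u$ and those $g_j$ with $\En(u,g_j)>0$, and again to
$-u$ and the remaining $g_j$. Every $g_j$ is raised by one of the two resulting
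classifiers.

\emph{Part (c).} Let $e_1,\dots,e_n$ be the standard basis, and let
$U,U_1,\dots,U_n$ be independent standard normals. We first construct a model
$M_-$ and an index $i$ with $e_i\notin\A^\perp$.
\begin{itemize}
\item Suppose $e_j\in\A^\perp$ for some $j$. Choose any $i$ with
$e_i\notin\A^\perp$. Set $X_l:=U_l$ for $l\ne i$, $X_i:=X_j+U_i$, and
$Y:=-X_i+4X_j+U$.
\item Otherwise, choose $b\in\A^\perp$ and $i$ with $b_i=2$. Set $X_l:=U_l$ for
all $l$, and $Y:=(b-e_i)^\top X+U$.
\end{itemize}
In both cases an action $a\in\A$ changes the label by $-a_i$, while
$\ex[Y\mid X_i]=X_i$. To obtain $M_+$, order the variables with $X_i$ first and
$Y$ second, and regress each on its predecessors. The distribution is Gaussian,
so the residuals are independent. Thus $M_+$ is Markovian, entails the same $P$,
and has response function $x_i$. For any response $\Delta$, the improvements in
the two models are
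\[
  I_\pm(f)=\pm\,\ex\bigl[\Delta(X)_i-X_i\bigr],
\]
and these cannot both be positive. In both models, each parent of $Y$ is a root
or has as its only parent a root that no action changes. The formula therefore
also holds under the convention of \citet{miller}.

It remains to show that both models are improvable. Let
$f(x)=\varphi(\delta)\ind{x_i=t}$ with $0<\varphi(\delta)\le R$, and let
$\sigma=\max\{a_i:a\in\A,\ \|a\|\le\delta\}>0$. Agents with $|x_i-t|<\sigma$ end
up on the accepted hyperplane, and agents with $|x_i-t|>\sigma$ do not move. If
$\psi$ is the centered Gaussian density of $X_i$, then
\[
  \ex\bigl[\Delta(X)_i-X_i\bigr]
  =\int_0^\sigma s\bigl(\psi(t-s)-\psi(t+s)\bigr)\,ds.
\]
This has the sign of $t$, so $t=1$ works for $M_+$ and $t=-1$ works for $M_-$.
\end{proof}

Part (a) can fail without exogeneity, and it can fail without additivity.

\begin{example}
Let $H$ and $H'$ be independent standard normals. Set $X:=H$ and $Y:=\pm X+U$,
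where $U=(1\mp1)H+H'$. Both models are additive and have $Y=X+H'$. Their
improvements are $\pm\ex[\Delta(X)-X]$. As in part (c), both are improvable and
no classifier incentivizes improvement in both.
\end{example}

\begin{example}
\label{ex:nonadditive}
Let $X_1$ and $U$ be independent and uniform on $(-1,1)$ and $[0,1)$,
respectively. Set $Y:=(U\pm X_1)\bmod1$. Given $Y$, draw $X_2$ from the density
$\frac12(1+x_2\cos2\pi Y)$ on $(-1,1)$. The two Markovian models have the same
graph $X_1\to Y\to X_2$ and the same conditional law of each node given its
parents. Hence all their interventional distributions agree.

Here $X$ is uniform on a square, and $Y$ has conditional density
$1+x_2\cos2\pi y$. An action $a$ changes the label to $(Y\pm a_1)\bmod1$. Since
$\int_0^1((y+s)\bmod1)\cos(2\pi y)\,dy=-\sin(2\pi s)/(2\pi)$,
\[
  I_\pm(f)=\mp\frac1{2\pi}\,\ex\bigl[X_2\sin\bigl(2\pi(\Delta(X)_1-X_1)\bigr)\bigr].
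\]
Take $\A=\R^2$ and the Euclidean norm as the cost, and give reward
$\delta\le1/4$ only at the point $(1-\delta/2,\,t)$, where $t=\pm1/2$. By
symmetry, the expectation above is $t/4$ times the integral of $\sin2\pi a_1$
over $\{\|a\|<\delta,\ a_1>\delta/2\}$, and that integral is positive. So both
models are improvable, and no classifier incentivizes improvement in both. Here
even the graph and all interventional distributions do not suffice.
\end{example}

\subsection{General Cost Functions}

Costs may depend on the agent, and raising a feature may be harder than lowering
it. A lottery accommodates both possibilities.

\begin{theorem}
\label{thm:lottery}
Let $\A=\R^n$, and let $X$ have a density with compact connected support $\X$.
Suppose $c(z-x;x)$ is continuous in $(x,z)\in\X^2$ and positive for $z\ne x$.
For every $R>0$, there is a finitely supported lottery, depending only on
$(P,c,R)$, with positive expected improvement in every regression model that
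entails $P$ and has a continuous nonconstant response function.
\end{theorem}

\begin{proof}
As before, there are finitely many such response functions $g_1,\dots,g_m$. Call
a pair $(z,r)\in\X\times(0,R]$ \emph{admissible} if $\Pr(c(z-X;X)=r)=0$. For
each $z$, all but countably many $r$ are admissible. Under the classifier
$r\ind{x=z}$, agents with $c(z-x;x)<r$ move to $z$, and agents with $c(z-x;x)>r$
do not move. The effect of an admissible pair is thus the vector in $\R^m$ with
coordinates
\[
  \ex\bigl[(g_j(z)-g_j(X))\,\ind{c(z-X;X)<r}\bigr].
\]
We must show that the convex hull of these vectors meets the open positive
orthant. If it does not, the separating hyperplane theorem gives a nonzero
$\lambda\ge0$ whose inner product with each of them is at most zero.

Let $g=\sum_j\lambda_jg_j$. By Lemma~\ref{lem:cov},
$\Cov(g(X),Y)=\sum_j\lambda_j\Var(g_j(X))>0$, so $g$ is not constant. Its set of
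maximizers is a nonempty, closed, proper subset of the connected set $\X$, and
so it is not relatively open. Choose a maximizer $z$ that is a limit of
non-maximizers, and choose an admissible $r$. The agents who move to $z$ form a
neighborhood of $z$. None of them lowers $g$, and a set of them of positive
probability raises it. The inner product of this pair's effect with $\lambda$ is
therefore positive, a contradiction.
\end{proof}

\section{Large Rewards Give Large Improvements From Few Labels}
\label{sec:large}

The preceding section concerns the sign of the improvement. We now study its
size when agents can be induced to go anywhere. Throughout this section,
$\A=\R^n$ and
\[
  K=\sup_{x,z\in\X}c(z-x;x)<R.
\]

\subsection{An Exact Guarantee}

The following rule needs neither additivity nor continuity, and it uses nothing
about the cost beyond the bound above. For a binary label, it draws one past
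success and accepts only agents who match it.

\begin{theorem}
\label{thm:fisher}
Suppose $Y\ge0$ and $\ex[Y]>0$. Draw $X^*$ from the distribution with density
$\ex[Y\mid X=x]/\ex[Y]$ relative to the law of $X$, and publish
$f(x)=R\,\ind{x=X^*}$. In every exogenous model that entails $P$, and in
particular in every Markovian one, the expected improvement is
\[
  \frac{\Var(g(X))}{\ex[Y]}.
\]
\end{theorem}

\begin{proof}
Moving to $X^*$ is the only action with positive utility, so every agent takes
it. Since $X^*$ is independent of the agents' noise, $I(f)=g(X^*)-\ex[Y]$. By
Lemma~\ref{lem:cov},
\[
  \ex[g(X^*)]-\ex[Y]=\frac{\ex[Yg(X)]-\ex[Y]^2}{\ex[Y]}
  =\frac{\Var(g(X))}{\ex[Y]}.\qedhere
\]
\end{proof}

No rule can guarantee more than this in all exogenous models, as the next
example shows.

\begin{example}
\label{ex:tight}
Let $W_1,\dots,W_k$ be independent fair bits. Let $P$ be the law of
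\[
  Y=W_1,\qquad X_1=W_1+\sum_{j\ge2}W_j,\qquad X_2=W_1+\sum_{j\ge2}(1-W_j),
\]
and let $\X$ be the support of $X$. By exchangeability, the regression model
with $S=\{i\}$ has $g(x)=x_i/k$, so $\Var(g(X))/\ex[Y]=1/(2k)$ for $i=1,2$. We
have $x_1+x_2\le k+1$ on $\X$ and $\ex[X_1+X_2]=k$. The improvements in the two
models therefore sum to at most $1/k$, and no lottery exceeds $1/(2k)$ in both.
A decision-maker who knows $i$ obtains $1/2$ by sending everyone to $x_i=k$.
\end{example}

\subsection{A Deterministic Classifier From Few Labels}

In additive models, the lottery can be replaced by a fixed menu of past
examples. We assume that the law of $X$ is known and count labeled examples.

\begin{theorem}
\label{thm:samples}
Suppose $X$ has a density, $Y\in[0,1]$, $c(a;x)=\frac12a^\top Ca$ with
$C\succ0$, and $\eps=1$. From the law of $X$, the cost, and $N$ independent
samples from $P$, one can construct a classifier $f$ such that in every additive
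model entailing $P$, with $v=\Var(g(X))<\infty$,
\begin{equation}
  \label{eq:mse}
  \ex\Bigl[\bigl(I(f)-\Cov(g(X),Y)\bigr)^2\Bigr]\le\frac{9v}{N}.
\end{equation}
In particular, in every regression model with $v>0$, we have $I(f)\ge v/2$ with
probability at least $1-36/(Nv)$.

Conversely, let $0<v\le1/48$. Any procedure that achieves $I(f)>0$ with
probability at least $2/3$ in every regression model with this value of $v$
needs $N\ge1/(96v)$, even if it is given the causal graph.
\end{theorem}

\begin{proof}
Let the samples be $(x_i,y_i)$, with mean label $\bar y$. The points $x_i$ are
almost surely distinct. The weights $\pi_i=(1+y_i-\bar y)/N$ are positive and
sum to one. We choose rewards so that a fraction $\pi_i$ of the population moves
to $x_i$. For $r\in\R^N$, let
\[
  \Psi(r)=\ex\Bigl[\max_i\bigl(r_i-c(x_i-X;X)\bigr)\Bigr]-\sum_i\pi_ir_i.
\]
The function $\Psi$ is continuous and is unchanged by adding a constant to all
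$r_i$. It is at least $(\min_i\pi_i)(\max_ir_i-\min_ir_i)-K$. Hence it has a
minimizer $r$ with $\max_ir_i=R$.

The difference between the costs of reaching two distinct points is a
nonconstant affine function of $X$, so ties in the maximum have probability
zero. By dominated convergence, $\partial\Psi/\partial r_i$ is the probability
that index $i$ attains the maximum, minus $\pi_i$. At the minimizer this
probability equals $\pi_i>0$, which also forces $r_i\ge R-K>0$.

Set $f(x_i)=r_i$, and set $f=0$ elsewhere. Every agent obtains utility at least
$R-K>0$ at her best point $x_i$, and at most zero outside the menu. By
\eqref{eq:additive}, $I(f)=\sum_i\pi_ih(x_i)$, where $h=g-\mu$ and
$\mu=\ex[Y]=\ex[g(X)]$. Thus
\[
  I(f)=\frac1N\sum_i(1+y_i-\mu)h(x_i)\;-\;(\bar y-\mu)\,\frac1N\sum_ih(x_i).
\]
The first term has mean $\Cov(g(X),Y)$ and variance at most $4v/N$. The second
has second moment at most $v/N$. The triangle inequality in $L^2$ gives
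\eqref{eq:mse}. The claim for regression models follows from Lemma~\ref{lem:cov}
and Markov's inequality.

For the converse, let $X$ be uniform on $(-1,1)$ and let
$\rho=\sqrt{3v}\le1/4$. Consider the two regression models with graph $X\to Y$
in which $Y$ given $X$ is Bernoulli with mean $\frac12\pm\rho X$. Both have
$\Var(g(X))=v$, and their improvements are $\pm\rho\,\ex[\Delta(X)-X]$. If a
procedure succeeds in both, the laws of the two samples have total variation
distance at least $1/3$. Bounding the Kullback--Leibler divergence by the
$\chi^2$ divergence shows that one example contributes at most
$\ex[(2\rho X)^2]/(3/16)=64v/3$. Pinsker's inequality then gives
$1/9\le32Nv/3$.
\end{proof}

The construction solves one convex program in $N$ variables and never searches
over graphs or parent sets. It also tolerates some hidden confounding. The bound
\eqref{eq:mse} does not assume exogeneity, and
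\[
  2\Cov(g(X),Y)=\Var(Y)+\Var(g(X))-\Var(U).
\]
With enough samples, the classifier therefore incentivizes improvement with high
probability whenever $\Var(U)<\Var(Y)+\Var(g(X))$, however $U$ depends on $X$.

\section{Discussion}

The good incentives problem combines two tasks: deciding whether improvement is
possible, and achieving it when it is. \citet{miller} showed that the first
requires causal discovery. For additive labels and standard costs, the second
requires no knowledge of the graph when all directions are available, and one
bit otherwise. Causal assumptions still matter, but they concern the label noise
and say nothing about which features are causes.

Knowing the graph remains valuable. Example~\ref{ex:tight} shows that it can
raise the attainable improvement by an unbounded factor. Our classifiers also
make agents spend effort on features that may be irrelevant, and they raise the
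label only on average. They carry no guarantee of predictive accuracy. In
Theorem~\ref{thm:main}, the size of the improvement depends on $P$, and the
construction uses up to $2^n$ regressions.

We leave open whether the lottery in Theorem~\ref{thm:lottery} can always be
replaced by one classifier, and whether two classifiers suffice when features
that agents cannot change directly transmit effects to the label.

\begin{thebibliography}{99}

\bibitem[Aurenhammer et~al.(1998)]{aurenhammer}
F.~Aurenhammer, F.~Hoffmann, and B.~Aronov. Minkowski-type theorems and
least-squares clustering. \emph{Algorithmica}, 20, 1998.

\bibitem[Bechavod et~al.(2021)]{bechavod}
Y.~Bechavod, K.~Ligett, Z.~S. Wu, and J.~Ziani. Gaming helps! Learning from
strategic interactions in natural dynamics. In \emph{AISTATS}, 2021.

\bibitem[Belrose(2023)]{belrose}
N.~Belrose. Diff-in-means concept editing is worst-case optimal. EleutherAI
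blog, 2023.

\bibitem[Bourgain et~al.(2001)]{bbm}
J.~Bourgain, H.~Brezis, and P.~Mironescu. Another look at Sobolev spaces. In
\emph{Optimal Control and Partial Differential Equations}. IOS Press, 2001.

\bibitem[Dayan and Hinton(1997)]{dayan}
P.~Dayan and G.~E. Hinton. Using expectation-maximization for reinforcement
learning. \emph{Neural Computation}, 9, 1997.

\bibitem[Efthymiou et~al.(2025)]{efthymiou}
V.~Efthymiou, C.~Podimata, D.~Sen, and J.~Ziani. Incentivizing desirable effort
profiles in strategic classification: The role of causality and uncertainty.
arXiv:2502.06749, 2025.

\bibitem[Fisher(1930)]{fisher}
R.~A. Fisher. \emph{The Genetical Theory of Natural Selection}. Clarendon Press,
1930.

\bibitem[Haghtalab et~al.(2020)]{haghtalab}
N.~Haghtalab, N.~Immorlica, B.~Lucier, and J.~Z. Wang. Maximizing welfare with
incentive-aware evaluation mechanisms. In \emph{IJCAI}, 2020.

\bibitem[Harris et~al.(2022)]{harris}
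K.~Harris, D.~Ngo, L.~Stapleton, H.~Heidari, and Z.~S. Wu. Strategic
instrumental variable regression: Recovering causal relationships from strategic
responses. In \emph{ICML}, 2022.

\bibitem[Kleinberg and Raghavan(2019)]{kleinberg}
J.~Kleinberg and M.~Raghavan. How do classifiers induce agents to invest effort
strategically? In \emph{EC}, 2019.

\bibitem[Last and Penrose(2017)]{last}
G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge
University Press, 2017.

\bibitem[Li et~al.(2026)]{li}
M.~A. Li, J.~Sinnott, M.~Kohandel, and A.-H. Karimi. Robust recourse under
causal graph ambiguity. arXiv:2611.34723, 2026.

\bibitem[Mat\'ern(1960)]{matern}
B.~Mat\'ern. Spatial variation. \emph{Meddelanden fr{\aa}n Statens
Skogsforskningsinstitut}, 49(5), 1960.

\bibitem[Miller et~al.(2020)]{miller}
J.~Miller, S.~Milli, and M.~Hardt. Strategic classification is causal modeling
in disguise. In \emph{ICML}, 2020. arXiv:1910.10362.

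\bibitem[Pearl(2009)]{pearl}
J.~Pearl. \emph{Causality}. Cambridge University Press, second edition, 2009.

\bibitem[Plecko et~al.(2026)]{plecko}
D.~Plecko, C.~Wang, and E.~Bareinboim. Causal algorithmic recourse: Foundations
and methods. arXiv:2605.11373, 2026.

\bibitem[Podimata(2025)]{podimata}
C.~Podimata. Incentive-aware machine learning; robustness, fairness, improvement
\& causality. arXiv:2505.05211, 2025.

\bibitem[Price(1970)]{price}
G.~R. Price. Selection and covariance. \emph{Nature}, 227, 1970.

\bibitem[Richens and Everitt(2024)]{richens}
J.~Richens and T.~Everitt. Robust agents learn causal world models. In
\emph{ICLR}, 2024.

\bibitem[Shavit et~al.(2020)]{shavit}
Y.~Shavit, B.~Edelman, and B.~Axelrod. Causal strategic linear regression. In
\emph{ICML}, 2020.

\bibitem[Tsirtsis et~al.(2019)]{tsirtsis}
S.~Tsirtsis, B.~Tabibian, M.~Khajehnejad, A.~Singla, B.~Sch\"olkopf, and
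M.~Gomez-Rodriguez. Optimal decision making under strategic behavior.
arXiv:1905.09239, 2019.

\bibitem[Yan et~al.(2023)]{yan}
T.~Yan, S.~Gupta, and Z.~C. Lipton. Discovering optimal scoring mechanisms in
causal strategic prediction. arXiv:2302.06804, 2023.

\end{thebibliography}

\appendix
\section{Missing Proofs}
\label{sec:app}

We use the Mecke formula for $k=1,2$ \citep[Chapter~4]{last}. If $\Pi$ is a
Poisson process with $\sigma$-finite diffuse intensity $\Lambda$, then
\[
  \ex\sum_{\substack{s_1,\dots,s_k\in\Pi\\ \text{distinct}}}H(s_1,\dots,s_k,\Pi)
  =\int\ex\,H\bigl(s_1,\dots,s_k,\Pi\cup\{s_1,\dots,s_k\}\bigr)\,d\Lambda^k
\]
for every nonnegative measurable $H$. It holds for signed $H$ when the right
side is finite for $|H|$.

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Take a Borel version of $p$ with $0\le p\le\bar p$ everywhere and $p=0$ outside
$\X$. Extend $u$ and the $g_j$ to Lipschitz functions on $\R^n$. Truncating $u$
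to $[-M,M]$ multiplies its gradient by $\ind{|u|<M}$ almost everywhere. Since
$p^2$ is integrable, all $\En(u,g_j)$ remain positive for large $M$. After
adding a constant and rescaling, we may therefore assume $0\le u\le1/\bar p$.
Then $w=up$ takes values in $[0,1]$, is integrable, and vanishes outside $\X$.

\paragraph{The random classifier.}
Let $D$ be the open Euclidean unit ball of $\A^\perp$, with Lebesgue measure
$db$ and volume $|D|$. If $\A=\R^n$, then $D=\{0\}$ carries unit mass. Let $\Pi$
be a Poisson process on $\R^n\times[0,1]$ with intensity
$\delta^{-n}\,dz\,d\xi$. Call $(z,\xi)\in\Pi$ \emph{isolated} if no other point
of $\Pi$ has its location within Euclidean distance $4\delta$ of $z$. A point
added to $\Pi$ is isolated with probability $q=\exp(-4^n\omega)$, where $\omega$
is the volume of the Euclidean unit ball in $\R^n$. Define
\[
  Z=\bigl\{z+\delta b:\ (z,\xi)\in\Pi\text{ is isolated},\ b\in D,\
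  \xi<w(z+\delta b)\bigr\}.
\]
This is a Borel subset of $\X$. If $\A=\R^n$, its expected size is
$q\delta^{-n}\int w$, so it is almost surely finite.

\paragraph{The response.}
Suppose an agent at $x$ can reach $z+\delta b\in Z$ at cost at most
$\varphi(\delta)$. Then $x$ is within Euclidean distance $2\delta$ of $z$, which
determines the isolated point. The condition $z+\delta b-x\in\A$ then determines
$b$. So each agent can reach at most one point of $Z$ at such a cost.

If that cost is less than $\varphi(\delta)$, moving there is her only action
with positive utility, and every $\eps$-best response takes it. If she can reach
no point of $Z$ at cost at most $\varphi(\delta)$, every nonzero action has
negative utility and she stays. The agents whose cost is exactly
$\varphi(\delta)$ form a null set.

Fix $g\in\{g_1,\dots,g_m\}$, with Lipschitz constant $L$. The agents who move to
a point $y\in Z$ are those at $y-\delta a$ with $a\in B$. Define
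\begin{align*}
  \tau(y)&=\int_B\bigl(g(y)-g(y-\delta a)\bigr)\,p(y-\delta a)\,da,\\
  F(z,\xi)&=\delta^n\int_D\ind{\xi<w(z+\delta b)}\,\tau(z+\delta b)\,db.
\end{align*}
The change of variables $x=z+\delta b-\delta a$ has Jacobian $\delta^n$. Hence
the effect of the classifier on $g$ is the random variable
\[
  T=\int\bigl(g(\Delta(x))-g(x)\bigr)\,p(x)\,dx
   =\sum_{(z,\xi)\in\Pi\text{ isolated}}F(z,\xi).
\]
We have $|\tau|\le\delta L\bar p|B|$, and $w$ is integrable. So $F$ is bounded
and integrable.

\paragraph{The mean.}
By the Mecke formula,
\[
  \ex[T]=q|D|\int w\tau
  =q|D|\int\!\!\int_Bu(y)\bigl(g(y)-g(y-\delta a)\bigr)\,p(y)\,p(y-\delta a)\,da\,dy.
\]
Since $B=-B$, the substitution $(y,a)\mapsto(y-\delta a,-a)$ preserves the
measure. It exchanges $y$ and $y-\delta a$. Averaging the two forms of the
integral gives
\[
  \frac{\ex[T]}{\delta^2}=\frac{q|D|}2\int\!\!\int_B
  \frac{u(y)-u(y-\delta a)}{\delta}\cdot\frac{g(y)-g(y-\delta a)}{\delta}\,
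  p(y)\,p(y-\delta a)\,da\,dy.
\]
Let $\eta_\delta(y)=\int_B|p(y-\delta a)-p(y)|\,da$. These functions are
uniformly bounded, and $\int\eta_\delta\to0$ as $\delta\to0$ by continuity of
translation in $L^1$. The difference quotients and $p$ are bounded, so replacing
$p(y-\delta a)$ by $p(y)$ changes the last integral by $o(1)$. By Rademacher's
theorem, the quotients converge for almost every $y$ to $a^\top\nabla u(y)$ and
$a^\top\nabla g(y)$. Dominated convergence yields
\begin{equation}
  \label{eq:mean}
  \ex[T]=\delta^2\bigl(q|D|\,\En(u,g)+o(1)\bigr).
\end{equation}

\paragraph{The variance.}
For $s=(z,\xi)$ and $s'=(z',\xi')$, let $q_2(z,z')$ be the probability that both
are isolated in $\Pi\cup\{s,s'\}$. If $z$ and $z'$ are more than $8\delta$
apart, the two balls of radius $4\delta$ are disjoint and $q_2=q^2$. In all
cases $|q_2-q^2|\le1$. The Mecke formula and the inequality
$|F(s)F(s')|\le\frac12(F(s)^2+F(s')^2)$ give
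\begin{align*}
  \Var(T)&=q\delta^{-n}\int F^2
   +\delta^{-2n}\iint F(s)F(s')\bigl(q_2(z,z')-q^2\bigr)\,ds\,ds'\\
  &\le(1+8^n\omega)\,\delta^{-n}\int F^2.
\end{align*}
By the Cauchy--Schwarz inequality, $\int F^2\le\delta^{2n}|D|^2\int w\tau^2$.
Moreover,
\[
  \frac{|\tau(y)|}{\delta}\le
  p(y)\left|\int_B\frac{g(y)-g(y-\delta a)}{\delta}\,da\right|+L\,\eta_\delta(y).
\]
The first term is uniformly bounded, and it converges almost everywhere to
$p(y)\,|\int_Ba^\top\nabla g(y)\,da|$, which is zero because $B=-B$. The second
term is uniformly bounded and tends to zero in $L^1$. Since $w$ is bounded and
integrable, $\int w\tau^2=o(\delta^2)$. Therefore
\begin{equation}
  \label{eq:var}
  \Var(T)=o(\delta^{n+2}).
\end{equation}

\paragraph{Fixing the classifier.}
Write $T_j$ for the effect on $g_j$, and let
$\gamma=\frac12q|D|\min_j\En(u,g_j)$. If $n\ge2$, then \eqref{eq:mean},
\eqref{eq:var}, and Chebyshev's inequality show that
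$\Pr(T_j<\gamma\delta^2)=o(\delta^{n-2})$, which tends to zero. By a union
bound, for all small $\delta$, with positive probability
$T_j\ge\gamma\delta^2$ for every $j$. If $m=1$, the same conclusion follows from
\eqref{eq:mean} alone, since $T_1\ge\ex[T_1]$ with positive probability. Almost
every realization of $Z$ in this event has the required properties.
\end{proof}

\end{document}
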